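# On the Price of Independence in Bayesian Wavelet Estimation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how well a function from a Besov space $B^s_{p,q}$ can be estimated in white noise under a prior that does not depend on the sample size, is supported on $B^s_{p,q}$, and has independent coefficients. The priors of Abramovich, Amato & Angelini (2004) are of this kind and lose at least a power of $\log n$. We show that for $p,q<\infty$ the unavoidable loss is an iterated logarithm. For the posterior mean, the posterior median and the posterior itself, the best rate is $(\log\log n/n)^{2s/(2s+1)}$, and the exact constant is determined by the threshold $\sqrt{2(p/q)\log\log n/n}$. No centred prior with independent coefficients in another orthonormal basis improves the rate, and for $p\le2$ none improves the constant. We also find how much dependence restores the minimax rate: blocks whose length is an explicit power of $\log\log n$ are necessary and sufficient. The Bayes Factor rule escapes the lower bound.

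*Key words:* Bayes Factor, Besov spaces, block priors, iterated logarithm, minimax estimation, posterior mean, posterior median, sections of the cube, wavelets

## 1. Introduction

Suppose that we observe

$$dY(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad 0\le t\le 1,\tag{1}$$

where $W$ is a Wiener process and $f$ is known to lie in a Besov space $B^s_{p,q}$. The minimax mean squared error over a ball of this space is of order $n^{-r}$, where $r=2s/(2s+1)$ (Donoho & Johnstone, 1998). It is natural to ask three things of a prior for $f$. It should not depend on $n$. It should give probability one to $B^s_{p,q}$. It should also make the coefficients of $f$ independent, so that the posterior can be computed term by term.

Zhao (2000) proved that a Gaussian prior supported on a Sobolev space cannot attain the minimax rate there. She recovered the rate with a hierarchical mixture, giving up independence; see also Shen & Wasserman (2001). Abramovich *et al.* (2004) kept all three requirements. They used the mixture of a Gaussian and an atom at zero from Abramovich *et al.* (1998), and chose its hyperparameters so that it is supported on the assumed Besov space. For $p\ge2$ their estimators come within a factor $\log n$ of the minimax rate, and they proved a lower bound of order $(\log n/n)^r$ for them. This raises the question of whether the logarithm comes from their prior or from the three requirements.

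Later work does not settle this. Johnstone & Silverman (2005) remove logarithms by estimating the mixing weights. Pensky (2006) traced the logarithm to these weights and removed it for $p\ge2$, in a framework where the prior may change with $n$; see Pensky & Sapatinas (2007) for the Bayes Factor. Hoffmann *et al.* (2015) and Gao & Zhou (2016) obtain exact adaptive rates from priors that couple large blocks of coefficients. Independent Laplace priors attain exact rates in certain ranges, but then they are rescaled with $n$ or give the space probability zero (Agapiou *et al.*, 2021; Dolera *et al.*, 2024). The heavy-tailed priors of Agapiou & Castillo (2024) and Agapiou *et al.* (2025, 2026) can meet all three requirements and are adaptive, but their bounds again carry powers of $\log n$. The closest general lower bounds are those of Cai (2008), who showed that term-by-term rules must pay for superefficiency, and that adaptation to unknown smoothness requires pooling about $\log n$ coefficients. In our problem the smoothness is known, and rate-minimax term-by-term rules exist. The obstruction comes from the support of the prior.

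We show that the price of the three requirements is $(\log\log n)^r$, and we find the exact constant among all priors with independent wavelet coefficients. We then extend the lower bound to arbitrary orthonormal bases and to priors with limited dependence.

Section 2 defines the priors and estimators. Section 3 states the results and section 4 discusses them. The proofs are in the appendix.

## 2. The model

### 2.1. Wavelet series and Besov balls

Let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be periodic orthonormal wavelets of regularity greater than $s$. To avoid carrying the scaling coefficient we work with functions of mean zero, and identify $f$ with its coefficients $w=(w_{jk})$. Then (1) reads $Y_{jk}=w_{jk}+n^{-1/2}z_{jk}$, with independent standard normal $z_{jk}$. The parameter $n$ is real, and $\|\cdot\|$ is the Euclidean or $L^2$ norm.

Throughout, $1\le p,q\le\infty$ and

$$\bar p=\min(p,2),\qquad s'=s+\tfrac12-\tfrac1{\bar p}>0,\qquad \tau_j=2^{-j(s+1/2)} .$$

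We equip $B^s_{p,q}$ with the usual sequence norm

$$\|w\|_b=\Big\{\sum_{j\ge0}\big(2^{-j/p}\|w_j\|_p/\tau_j\big)^q\Big\}^{1/q},$$

with a supremum for $q=\infty$, and write $b(R)$ for the ball of radius $R$. For $w\in b(R)$,

$$\|w_j\|^{\bar p}\le\sum_k|w_{jk}|^{\bar p}\le 2^j(R\tau_j)^{\bar p}=R^{\bar p}2^{-j\bar ps'}.\tag{2}$$

Exact constants will be expressed through the modulus of Donoho *et al.* (1995),

$$\Omega(\lambda)=\sup_{w\in b(R)}\sum_{j,k}\min(w_{jk}^2,\lambda^2).$$

This is the largest energy that an element of the ball can hide below the threshold $\lambda$. By (2), level $j$ contributes at most $\min(2^j\lambda^2,\lambda^{2-\bar p}R^{\bar p}2^{-j\bar ps'})$. A vector that is constant on one level gives a matching lower bound. Thus, as $\lambda\to0$,

$$\Omega(\lambda)\asymp\lambda^{2r},\qquad\text{and}\qquad \Omega(\lambda)\le\Omega(c\lambda)\le c^2\Omega(\lambda)\ \text{ for } c\ge1.\tag{3}$$

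The function $\Omega$ is the same for all $p\ge2$, as one sees by replacing each $w_j$ with a constant vector of the same Euclidean norm.

### 2.2. Prior models

All priors below are fixed, that is, independent of $n$. We consider two classes of priors $\Pi$ with $\Pi(B^s_{p,q})=1$.

- The class $\mathcal P_\psi$ consists of those under which the $w_{jk}$ are independent. Their laws are arbitrary and may vary with both $j$ and $k$.
- The class $\mathcal P$ consists of those for which, in *some* orthonormal basis $(\chi_i)$, the coefficients $\langle f,\chi_i\rangle$ are independent and have median zero. No regularity is required of the basis.

The upper bounds are attained by independent coefficients

$$w_{jk}\sim\pi_jH(\cdot/\tau_j)+(1-\pi_j)\delta(0),\tag{4}$$

where $H$ is standard normal for $p\ge2$ and Student's $t_5$ for $p<2$, and

$$\pi_j=\begin{cases}\{(j+3)\log^2(j+3)\}^{-p/q},&p<\infty,\\ 2^{-j}(j+1)^{-2},&p=\infty.\end{cases}\tag{5}$$

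For $2\le p<\infty$ this is the prior of Abramovich *et al.* (2004) with $\alpha=2s+1$, except that the weights decay polynomially in $j$ instead of as $2^{-\beta j}$. It does not involve $R$.

### 2.3. Bayesian estimators

Let $\hat w$ be the posterior mean, a coordinatewise posterior median in the basis of the prior, or a draw from the posterior. The risk of the last rule is the expected posterior second moment about the truth. We put

$$\rho_n(\Pi)=\sup_{w\in b(R)}E\|\hat w-w\|^2 .$$

Unless stated otherwise, each result holds for all three rules and every $R>0$. The Bayes Factor rule of Vidakovic (1998) keeps $Y_{jk}$ if $P(w_{jk}=0\mid Y)<1/2$ and otherwise returns zero. It is treated separately.

The relevant thresholds are

$$\lambda_n(\gamma)=\sqrt{\frac{2\gamma\log\log n}{n}},\qquad
\lambda_n^*=\begin{cases}\lambda_n(p/q),&p<\infty,\\[2pt] \sqrt{\dfrac{2\log n}{(2s+1)n}},&p=\infty.\end{cases}$$

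## 3. Main results

We begin with the wavelet basis.

**Theorem 1 (upper bound)**
*Let $q<\infty$. The prior (4), (5) belongs to $\mathcal P_\psi$ and satisfies*
$$\rho_n(\Pi)\le(1+o(1))\,\Omega(\lambda_n^*).$$
*If $p<q=\infty$, the prior (4) with any constant weight $\pi_j=\pi>0$ belongs to $\mathcal P_\psi$ and has $\rho_n(\Pi)=\mathcal O(n^{-r})$.*

**Theorem 2 (lower bound)**
*Let $q<\infty$. Every $\Pi\in\mathcal P_\psi$ satisfies*
$$\limsup_{n\to\infty}\rho_n(\Pi)/\Omega(\lambda_n^*)\ge1.$$

Together they answer the question of the introduction.

**Corollary 1**
*For $p,q<\infty$,*
$$\min_{\Pi\in\mathcal P_\psi}\ \limsup_{n\to\infty}\ \frac{\rho_n(\Pi)}{\Omega\big(\sqrt{2(p/q)\log\log n/n}\big)}=1 .$$
*In particular, the best rate in $\mathcal P_\psi$ is $(\log\log n/n)^{2s/(2s+1)}$.*

For Sobolev spaces the threshold is $\sqrt{2\log\log n/n}$, as in the classical law of the iterated logarithm. The rate $(\log n/n)^r$ is optimal in $\mathcal P_\psi$ when $q<p=\infty$. The last part of theorem 1 shows that the logarithmic lower bound in theorem 3 of Abramovich *et al.* (2004) needs $\beta>0$. Their hypotheses impose this whenever $q<\infty$.

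One might hope to avoid the loss by changing the basis.

**Theorem 3 (arbitrary bases)**
*Let $q<\infty$.*

1. *If $p\le2$, every $\Pi\in\mathcal P$ satisfies $\limsup_n\rho_n(\Pi)/\Omega(\lambda_n^*)\ge1$.*
2. *If $2<p\le\infty$, every $\Pi\in\mathcal P$ satisfies $\limsup_n (n/\log\log n)^r\rho_n(\Pi)\ge c$, where $c>0$ does not depend on $\Pi$. Some $\Pi\in\mathcal P$ has $\rho_n(\Pi)\le(1+o(1))\Omega(\lambda_n(\gamma))$, where $\gamma=2/q$ for $p<\infty$ and $\gamma=1+2/q$ for $p=\infty$.*

Hence the best rate over all bases is $(\log\log n/n)^r$ for every $p$. For $p\le2$ wavelets are a best basis, constant included. This is an exact Bayesian counterpart of the optimality of unconditional bases in Donoho (1993). For $p=\infty$, in contrast, wavelets do not even give the best rate.

We next relax independence. Let $D_j$ be non-decreasing positive integers with $D_{2j}=\mathcal O(D_j)$. Say that a prior has *dependence range* $(D_j)$ if the coefficients of level $j$ can be split into at most $D_j$ groups, each consisting of mutually independent variables. This covers independent blocks of length $D_j$ and $(D_j-1)$-dependent sequences. Dependence between levels is unrestricted. Put

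$$\ell_n=\max\Big\{1,\ \frac{\log\log n}{(D_{\lfloor\log n\rfloor})^{s'/s}}\Big\}.$$

**Theorem 4 (limited dependence)**
*Let $p,q<\infty$, and let $\hat w$ be the posterior mean or a posterior draw.*

1. *If $\Pi(B^s_{p,q})=1$, $\int\|f\|^2d\Pi<\infty$ and $\Pi$ has dependence range $(D_j)$, then $\limsup_n(n/\ell_n)^r\rho_n(\Pi)>0$.*
2. *Modify (4), (5) by cutting level $j$ into blocks of length $D_j$, the last possibly shorter, and making one choice between the atom and $H$ for each block. The non-zero coefficients remain independent given these choices. This prior satisfies the conditions of part 1 and has $\rho_n(\Pi)=\mathcal O((\ell_n/n)^r)$.*

The exact minimax rate is therefore attainable if and only if

$$D_j\gtrsim(\log j)^{s/s'} .$$

At the levels that matter, $j\asymp\log n$. The required length is $\log\log n$ for $p\ge2$ and is greater for spatially inhomogeneous classes. For $B^1_{1,1}$ it is $(\log\log n)^2$. Dependence only across levels, however strong, does not improve the rate.

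Finally, theorem 2 fails for the Bayes Factor rule.

**Proposition 1**
*Let $p>(2s+2)/(2s+1)$ and let $0<\epsilon_j\le1$ be arbitrary. Under independent priors*
$$w_{jk}\sim\pi_jN(0,\epsilon_j\tau_j^2)+(1-\pi_j)\delta(0),\qquad \pi_j=(1+e^{\epsilon_j})^{-1},$$
*the Bayes Factor rule has maximal risk $\mathcal O(n^{-r})$ over $b(R)$.*

With $\epsilon_j=2^{-j^2}$ this prior is supported on all the Besov sequence spaces at once. The critical value of $p$ is the one found by Abramovich *et al.* (2004), and above it no logarithm is needed.

## 4. Discussion and concluding remarks

The source of the iterated logarithm is simple. An element of the ball may spend its whole norm on one level, with coefficients of size $\tau_j$. A draw from an independent prior obeys the law of large numbers on all fine levels simultaneously. If it has a proportion $\pi_j$ of coefficients of that size, then $\sum\pi_j^{q/p}$ must converge, so $\pi_j\le j^{-p/q}$ on arbitrarily long runs of levels. The data overturn such prior odds only beyond $\sqrt{2(p/q)\log j}$ standard deviations, and $j\asymp\log n$. A block prior pays the odds once per block. The Bayes Factor rule asks only whether a coefficient is non-zero and ignores the size that the prior assigns to it, which is why it escapes.

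The parameter $q$ has no effect on the minimax rate, but here it decides whether there is a loss and how large the loss is. The loss is far too small to matter at realistic sample sizes. Its significance is that exact minimaxity cannot be combined with all three requirements, and that very little dependence is enough to recover it.

We have not determined the best constant over all bases for $p>2$, nor the constants in theorem 4.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line, and $\phi$ is the standard normal density.

### Appendix A1: Proofs of the upper bounds

We rescale to unit noise, writing $\mu_{jk}=\sqrt n\,w_{jk}$ and $u_j=\sqrt n\,\tau_j$. Consider one observation $y=\mu+z$ and the prior $\vartheta\sim H(\cdot/u)$, with no atom. Let $g_u$ be the marginal density of $y$ under this prior, and let $E_u(\cdot\mid y)$ be the posterior expectation. With $E$ denoting expectation at the true $\mu$, put

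$$\kappa_u(\mu)=E\log\frac{\phi(y-\mu)}{g_u(y)},\qquad \Delta_u(\mu)=\kappa_u(\mu)+\min(1,\mu^2+u^2).$$

**Lemma 1**
*(a) $E\,E_u\{(\vartheta-\mu)^2\mid y\}\le C\Delta_u(\mu)$.*
*(b) $\sum_{j,k}\Delta_{u_j}(\mu_{jk})\le Cn^{1-r}$, uniformly over $w\in b(R)$ and $n\ge1$.*

*Proof of lemma 1.* (a) We have $E_u\{e^{(\vartheta-y)^2/2}\mid y\}=1/\{\sqrt{2\pi}g_u(y)\}$. As in Jiang & Zhang (2009), Jensen's inequality gives

$$E_u\{(\vartheta-y)^2\mid y\}\le-2\log\{\sqrt{2\pi}\,g_u(y)\}.\tag{6}$$

The right side has mean $2\kappa_u(\mu)+1$, which settles the case $\mu^2+u^2\ge1$.

Now let $\mu^2+u^2<1$. Jensen's inequality and the symmetry of $H$ give $g_u\ge c\phi$. The even function $U(y)=E_u(\vartheta^2\mid y)$ therefore satisfies $\int U\phi\le C\int Ug_u\le Cu^2$. By (6), it also satisfies $U(y)\le C(1+y^2)$. Since $\cosh\mu y\le1+\mu^2\cosh y$,

$$EU(y)=e^{-\mu^2/2}\int U(y)\cosh(\mu y)\phi(y)\,dy\le C(u^2+\mu^2),$$

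and (a) follows.

(b) Convexity of the Kullback–Leibler divergence gives $\kappa_u(\mu)\le C(\mu^2+u^2)$. For normal $H$, direct calculation gives $2\kappa_u(\mu)\le\log(1+u^2)+\mu^2/(1+u^2)$. For Student's $H$, restricting the integral defining $g_u(y)$ to $|\vartheta-y|\le1$ gives $\kappa_u(\mu)\le C\{1+|\log u|+\log(1+\mu^2)\}$. In both cases,

$$\Delta_u(\mu)\le\begin{cases}C(1+\log u+|\mu/u|^{\bar p}),&u\ge1,\\ C(1+|\log u|)(u^{\bar p}+|\mu|^{\bar p}),&u<1.\end{cases}$$

By (2), level $j$ contributes at most $C2^j\min(1,u_j^{\bar p})(1+|\log u_j|)$. Since $\bar p(s+1/2)>1$, these terms decay geometrically on both sides of the level where $u_j\asymp1$. At that level $2^j\asymp n^{1-r}$. ∎

**Lemma 2**
*Observe $y=\mu+z$ in $\mathbb R^D$ and use the prior $\pi H(\cdot/u)^{\otimes D}+(1-\pi)\delta(0)$. Let $L=\log(1/\pi)$ and $0<\epsilon<1$. Each of the three rules satisfies*
$$E\|\hat\mu-\mu\|^2\le\min\Big(\|\mu\|^2,\frac{2L}{1-\epsilon}\Big)+C_\epsilon\sum_k\Delta_u(\mu_k),$$
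*where $C_\epsilon$ does not depend on $D$, $\pi$, $u$ or $\mu$.*

*Proof of lemma 2.* Let $\omega$ be the posterior probability of the atom, and put $\Lambda_k=E_u\{(\vartheta-\mu_k)^2\mid y_k\}$. We claim that the expected loss given $y$ is at most

$$\|\mu\|^2\min(1,4\omega)+4\sum_k\Lambda_k.\tag{7}$$

This is clear for the draw, and hence for the mean. For the median, the set $\{|\vartheta_k-\mu_k|\ge|\hat\mu_k-\mu_k|\}$ has posterior probability at least $1/2$. If $\omega\le1/4$ or $|\hat\mu_k-\mu_k|>|\mu_k|$, the continuous part of the posterior gives this set mass at least $1/4$, and so $(\hat\mu_k-\mu_k)^2\le4\Lambda_k$. This proves (7).

Lemma 1(a) handles the second term of (7). Put $M=\|\mu\|^2$. The first term obeys the asserted bound if $M\le2L/(1-\epsilon)$. It also does so if $M\le1$, since then $M\le\sum_k\Delta_u(\mu_k)$.

In the remaining case let $X=\sum_k\log\{\phi(y_k-\mu_k)/g_u(y_k)\}$. Since $Ee^{-X}=1$ and $M>1$,

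$$EX_+\le 1+\sum_k\kappa_u(\mu_k)\le\sum_k\Delta_u(\mu_k).$$

Bayes' formula gives

$$\omega\le\exp(L-M/2+X-\langle\mu,z\rangle)\le\exp(-\epsilon M/2+X-\langle\mu,z\rangle).$$

By the inequalities of Markov and Chebyshev,

$$E\min(1,4\omega)\le P\Big(X>\frac{\epsilon M}8\Big)+P\Big(|\langle\mu,z\rangle|>\frac{\epsilon M}8\Big)+4e^{-\epsilon M/4}\le\frac{C_\epsilon}M\sum_k\Delta_u(\mu_k).\qquad∎$$

**Proof of theorem 1 and of theorem 4, part 2**

We treat both together, with $D_j=1$ in theorem 1. Note that $D_j$ grows at most polynomially.

*1. Support.* For $p<\infty$, the variable $A_j=2^{-j}\|w_j\|_p^p/\tau_j^p$ has mean $C\pi_j$ and variance at most $CD_j2^{-j}\pi_j$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $A_j\le C\pi_j$ for all large $j$. Hence $\|w\|_b<\infty$. For $p=\infty$ we have $\sum2^j\pi_j<\infty$, so only finitely many coefficients are non-zero. The prior has a finite second moment. Grouping coefficients by their position within a block shows that it has dependence range $(D_j)$.

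*2. A general risk bound.* Put $L_j=\log(1/\pi_j)$. By lemmas 1 and 2,

$$E\|\hat w-w\|^2\le\sum_j\sum_{B}\min\Big(\|w_B\|^2,\frac{2L_j}{(1-\epsilon)n}\Big)+C_\epsilon n^{-r},\tag{8}$$

where $B$ runs over the blocks of level $j$. By (2), for a large enough $C$ the levels $j>C\log n$ contribute $\mathcal O(1/n)$ to the double sum.

*3. Independent coefficients.* Suppose that $L_j/\log j\to\gamma>0$. Then $2L_j/n\le(1+o(1))\lambda_n(\gamma)^2$ uniformly for $j\le C\log n$. Since $n^{-r}=o(\Omega(\lambda_n(\gamma)))$ and $\epsilon$ is arbitrary, (3) and (8) give

$$\rho_n(\Pi)\le(1+o(1))\,\Omega(\lambda_n(\gamma)).\tag{9}$$

This covers $p,q<\infty$. For $p=\infty$ we have $2L_j/n\le(1+o(1))(\lambda_n^*)^2$ when $2^j\le n^{1-r}$, and the finer levels have energy $\mathcal O(n^{-r})$. The same argument applies. For constant weights, (8) is at most $\Omega(Cn^{-1/2})+Cn^{-r}=\mathcal O(n^{-r})$.

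*4. Blocks.* Take $\epsilon=1/2$, $\lambda=\lambda_n(1)$ and $D=D_{\lfloor\log n\rfloor}$. The levels with $2^j\le n^{(1-r)/2}$ contribute $o(n^{-r})$. On the other levels up to $C\log n$ we have $D_j\asymp D$. Since $\|w_B\|\le\|w_B\|_{\bar p}$, by (2) such a level contributes at most

$$C\min\big(2^j\lambda^2/D,\ \lambda^{2-\bar p}2^{-j\bar ps'}\big).$$

The sum over $j$ is bounded by a constant times the value at which the two geometric sequences cross. That value is $(\lambda^2D^{-s'/s})^r$. ∎

**Proof of proposition 1**

In unit noise the rule is hard thresholding at $T_j$, where

$$T_j^2=\Big(1+\frac1{\epsilon_ju_j^2}\Big)\{2\epsilon_j+\log(1+\epsilon_ju_j^2)\};$$

see (14) of Abramovich *et al.* (2004). Thus $2u_j^{-2}\le T_j^2\le3+2u_j^{-2}+\log(1+u_j^2)$.

Hard thresholding at $T$ has risk at most $2T^2+2$. Its risk is also at most $\mu^2+E(z^2y^2)/T^2=\mu^2+(\mu^2+3)/T^2$. A level with $u_j\ge1$ therefore contributes at most $C2^j(1+\log u_j)$. By (2), a level with $u_j<1$ contributes at most

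$$C\sum_k\{u_j^2+\min(\mu_{jk}^2,u_j^{-2})\}\le C2^ju_j^{2\bar p-2}.$$

The hypothesis on $p$ gives $(\bar p-1)(2s+1)>1$, so the total is $\mathcal O(n^{1-r})$. Dividing by $n$ completes the proof. ∎

### Appendix A2: Lemmas for the lower bounds

**Lemma 3**
*Let $\gamma>0$ and $b_j\ge1$. Let $S_j\in[0,2^j]$ be random variables with $\operatorname{var}S_j\le Cj^CES_j$ and $\sum_j(2^{-j}S_j/b_j)^{1/\gamma}<\infty$ almost surely. For every $m$ there are infinitely many $J$ such that $ES_j\le b_j2^jj^{-\gamma}$ whenever $|j-J|\le m$.*

*Proof of lemma 3.* Let $\mathcal B$ be the set of $j$ for which the inequality fails. For $j\in\mathcal B$, Chebyshev's inequality gives $P(S_j\le ES_j/2)\le Cj^{C+\gamma}2^{-j}$. Almost surely, then, the $j$th term of the series exceeds $2^{-1/\gamma}/j$ for all large $j\in\mathcal B$. So $\sum_{j\in\mathcal B}1/j<\infty$, and the complement of $\mathcal B$ contains arbitrarily long intervals. ∎

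The next lemma is a version, for general priors, of the familiar behaviour of sparse two-point priors (Donoho *et al.*, 1992).

**Lemma 4**
*Fix $0<\epsilon<1/6$ and $K\ge1$, and let $T\to\infty$. Observe $y=\mu+z$ and use a prior $G$ such that*
$$G(|\vartheta|>a)\le T^Ke^{-T^2/2}\quad\text{for some } a\in[1/T,\epsilon T].$$
*For each of the three rules, uniformly in $G$, $a$ and $|\mu|\le(1-3\epsilon)T$:*

*(a) the risk at $\mu$ is at least $(1-o(1))(|\mu|-2a)_+^2$;*
*(b) if $a\le K/T$, the average of the risks at $\mu$ and $-\mu$ is at least $(1-o(1))\mu^2$.*

*Proof of lemma 4.* The event $|z|\le\epsilon T$ has probability $1-o(1)$. On it $|y|+a\le(1-\epsilon)T$, so

$$\int e^{-(y-\vartheta)^2/2}\,dG\ge\tfrac12e^{-(1-\epsilon)^2T^2/2}.$$

Also $(1+|\vartheta|)e^{-(y-\vartheta)^2/2}\le T+2$ for all $\vartheta$. The posterior expectation of $(1+|\vartheta|)I(|\vartheta|>a)$ is therefore at most $2(T+2)T^Ke^{-\epsilon T^2/2}=o(1/T)$. Each rule thus satisfies $|\hat\mu|\le2a$ with probability $1-o(1)$, which proves (a).

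Part (a) implies (b) for $|\mu|\ge T^{-1/2}$. For smaller $\mu$, the average risk of any rule is at least the Bayes risk of the uniform prior on $\{\pm\mu\}$. This equals

$$\mu^2\{1-E\tanh^2(\mu y)\}\ge\mu^2\{1-\mu^2(1+\mu^2)\}.\qquad∎$$

For an arbitrary basis we need a signal with prescribed energies at several wavelet levels, all of whose coefficients in that basis lie below the threshold. Ball & Prodromou (2009) showed that every central section of the cube carries a probability measure whose second moment dominates the identity. We need a single point that has all the required energies. We combine a walk that freezes saturated coordinates, as in Beck & Fiala (1981) and Lovett & Meka (2015), with a fixed point argument.

**Lemma 5**
*Let $V_1,\dots,V_M$ be mutually orthogonal subspaces, with finite dimensions $d_l$ and orthogonal projections $P_l$. For any orthonormal basis $(\chi_i)$ there is $x\in V=\bigoplus_lV_l$ with*
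$$\sup_i|\langle x,\chi_i\rangle|\le1,\qquad \big|\,\|P_lx\|^2-d_l\big|\le C_M\quad(1\le l\le M),$$
*where $C_M=M3^M+6$.*

*Proof of lemma 5.* Put $d=\dim V$ and $k=M3^M+4$. If $d\le k$, take $x=0$. Otherwise, for $a\in[-1,1]^M$ let $A_a=\sum_la_lP_l$, acting on $V$. Its eigenvalues $\alpha_1(a)\ge\dots\ge\alpha_d(a)$ lie in $[-1,1]$ and are continuous in $a$. Take $\delta>0$ sufficiently small in terms of $d$, with $\delta^{-2}$ an integer.

*1. A family of walks.* Starting from $x_0=0$, we construct

$$x_{h+1}(a)=x_h(a)+\delta v_h(a),\qquad 0\le h<(d-k)\delta^{-2}.$$

Here $v_h(a)\in V$ is a unit vector, continuous in $a$, with three properties:

(i) $\langle v_h,\chi_i\rangle=0$ whenever $|\langle x_h,\chi_i\rangle|>1-\delta$;

(ii) $|\langle v_h,x_h\rangle|\le\delta^2$ and $|\langle v_h,A_ax_h\rangle|\le\delta^2$;

(iii) $\langle v_h,A_av_h\rangle\ge\alpha_{N_h}(a)-\delta$, where $N_h=\lfloor h\delta^2\rfloor+k$.

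Suppose that $x_h$ has been constructed. Property (ii) at the earlier steps gives $\|x_h\|^2\le h\delta^2(1+2\delta)$. For small $\delta$, therefore, at most $\lfloor h\delta^2\rfloor+1$ indices satisfy $|\langle x_h,\chi_i\rangle|>1-2\delta$.

Lay a cubical grid on $[-1,1]^M$ and treat its nodes in turn. At node $b$, choose a unit vector $v^b$ in the span of the top $N_h$ eigenvectors of $A_b$ that is orthogonal to

- each $\chi_i$ with $|\langle x_h(b),\chi_i\rangle|>1-2\delta$;
- the vectors $x_h(b)$ and $A_bx_h(b)$;
- each $P_lv^{b'}$, where $b'$ is an earlier node sharing a cell with $b$.

There are at most $\lfloor h\delta^2\rfloor+3+M3^M<N_h$ linear conditions, so $v^b$ exists.

Let $\beta_b(a)$ be the multilinear interpolation weights of the grid, and set $v_h(a)=\sum_b\beta_b(a)^{1/2}v^b$. The last group of conditions removes all cross terms, so

$$\|v_h(a)\|=1,\qquad \langle v_h,A_av_h\rangle=\sum_b\beta_b(a)\langle v^b,A_av^b\rangle.$$

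By uniform continuity of $x_h(a)$, $A_a$ and $\alpha_{N_h}(a)$, properties (i)–(iii) hold once the grid is fine enough.

*2. The choice of $a$.* Let $x(a)$ be the end point of the walk. By (i), $\sup_i|\langle x(a),\chi_i\rangle|\le1$. By (ii) and (iii),

$$\langle x(a),A_ax(a)\rangle\ge\sum_{N=k}^{d-1}\alpha_N(a)-3d\delta\ge\operatorname{tr}A_a-k-1 .$$

Thus the continuous map $F(a)=(\|P_lx(a)\|^2-d_l)_{l\le M}$ satisfies $\langle a,F(a)\rangle\ge-k-1$. The vector field $F(a)+(k+2)a$ points outwards on the Euclidean unit sphere. By Brouwer's theorem it vanishes somewhere in the unit ball, and there $\|F(a)\|\le k+2$. ∎

### Appendix A3: Proofs of the lower bounds

The proofs of theorems 2 and 3 share a preliminary step. Fix $0<\epsilon<1/6$ and, for a large integer $J$, put $\lambda=(1-3\epsilon)\tau_J$. The bounds preceding (3) decay geometrically in $|j-J|$. So there is an $m$, independent of $J$, and a vector $\theta\in b(R)$ supported in the *window* $|j-J|\le m$, such that

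$$|\theta_{jk}|\le\lambda,\qquad \|\theta\|^2\ge(1-\epsilon)\Omega(\lambda)\ge(1-\epsilon)(1-3\epsilon)^2\,\Omega(\tau_J).\tag{10}$$

Note also that $\Omega(\tau_J)\asymp2^J\tau_J^2$.

**Proof of theorem 2**

Define $n$ by $\lambda_n^*=\tau_J$ and put $T=\sqrt n\,\tau_J$. Fix $0<\eta<\epsilon$. For $w$ drawn from the prior, let $S_j$ count the $k$ with $|w_{jk}|>\eta\tau_{j+m}$. We claim that, for infinitely many $J$,

$$\sum_{|j-J|\le m}ES_j\le C2^JT^2e^{-T^2/2}.\tag{11}$$

For $p<\infty$ we have $S_j\le C\|w_j\|_p^p/\tau_j^p$ and $\operatorname{var}S_j\le ES_j$. Lemma 3 applies with $\gamma=p/q$ and $b_j=1$. Since $e^{-T^2/2}=(\log n)^{-p/q}\asymp J^{-p/q}$, this gives (11).

For $p=\infty$, finiteness of $q$ implies that almost surely $S_j=0$ for all large $j$. The second Borel–Cantelli lemma gives $\sum_jES_j<\infty$. Here $2^JT^2e^{-T^2/2}=T^{2r}\to\infty$, so (11) holds again.

In the window $\tau_{j+m}\le\tau_J$. By (11), all but $\mathcal O(2^J/T)$ of its coefficients satisfy

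$$\Pi(\sqrt n|w_{jk}|>\eta T)\le T^3e^{-T^2/2}.$$

Apply lemma 4(a) to these coefficients with $a=\eta T$, and use $(|\theta_{jk}|-2\eta\tau_J)_+^2\ge\theta_{jk}^2-4\eta\tau_J^2$. The exceptional coefficients of $\theta$ have total energy $o(2^J\tau_J^2)$. The risk at $\theta$ is therefore at least

$$\|\theta\|^2-\{2^{m+3}\eta+o(1)\}2^J\tau_J^2 .$$

Use (10) and let $J\to\infty$ along the chosen values. Then let $\eta\to0$, and finally $\epsilon\to0$. ∎

**Proof of theorem 3**

*1. A consequence of the support condition.* Let $\xi_i=\langle f,\chi_i\rangle$ be the prior coefficients, let $\xi'$ be an independent copy, and put $\tilde\xi_i=\xi_i-\xi_i'$. Define

$$\sigma_{jk}^2=\sum_i\tilde\xi_i^{\,2}\langle\chi_i,\psi_{jk}\rangle^2 .$$

We first show that $\|\sigma\|_b<\infty$ almost surely. With independent random signs $\varepsilon_i$, the series $X=\sum_i\varepsilon_i\tilde\xi_i\chi_i$ is distributed as the difference of two prior draws. Hence $\|X\|_b<\infty$ almost surely.

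Condition on $\tilde\xi$, and let $X^{(N)}$ be the projection of $X$ on the levels $j\le N$. The Kahane–Khintchine inequality (Ledoux & Talagrand, 1991, chapter 4) gives $E\|X^{(N)}\|_b^2\le C(E\|X^{(N)}\|_b)^2$ with a universal $C$. By the Paley–Zygmund inequality,

$$P\big(\|X\|_b\ge\tfrac12E\|X^{(N)}\|_b\big)\ge c,$$

so $E\|X^{(N)}\|_b$ is bounded in $N$. Khintchine's inequality gives $E|X_{jk}|\ge c\sigma_{jk}$. The norm is convex and increasing in the absolute values of the coefficients, so $c\|\sigma\|_b\le\sup_NE\|X^{(N)}\|_b<\infty$.

Now let $c_{ij}=\sum_k\langle\chi_i,\psi_{jk}\rangle^2\le1$ and, for $j\ge3$,

$$S_j=\sum_ic_{ij}\,I(|\tilde\xi_i|>\tau_j/\log j).$$

By independence, $\operatorname{var}S_j\le ES_j$. Moreover,

$$S_j\le\sum_k\min\Big(1,\frac{\sigma_{jk}^2\log^2j}{\tau_j^2}\Big)\le\log^2j\,\sum_k(\sigma_{jk}/\tau_j)^{\bar p}.$$

Thus lemma 3 applies with $\gamma=\bar p/q$ and $b_j=\log^2j$. Let $J\to\infty$ through the values it provides.

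*2. A large subspace on which signals are missed.* Define $n$ by $\lambda_n(\gamma)=\tau_J$ and put $T=\sqrt n\,\tau_J$. Then $T^2\asymp\log J$ and $e^{-T^2/2}\asymp J^{-\gamma}$. For a large constant $K\ge7$, we have $\sqrt n\,\tau_j/\log j\le K/T$ throughout the window. Since $\xi_i$ has median zero, $P(|\xi_i|>t)\le2P(|\tilde\xi_i|>t)$. Therefore

$$\sum_i\sum_{|j-J|\le m}c_{ij}\,P(\sqrt n|\xi_i|>K/T)\le C2^JT^4e^{-T^2/2}.$$

Let $Q$ be the projection on the closed span of those $\chi_i$ for which this probability exceeds $T^7e^{-T^2/2}$. On the span of the wavelets in the window, the quadratic form $\|Qx\|^2$ has trace at most $C2^JT^{-3}$. That span therefore has a subspace $U$, of codimension $\mathcal O(2^J/T)$, on which $\|Qx\|\le\|x\|/T$. Applying lemma 4(b) to all the other $\chi_i$ and averaging the risks at $x$ and $-x$, we obtain

$$\rho_n(\Pi)\ge(1-o(1))\|x\|^2\quad\text{for all }x\in U\cap b(R)\text{ with }\sup_i|\langle x,\chi_i\rangle|\le\lambda.\tag{12}$$

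*3. The case $p\le2$.* Here $\lambda_n(\gamma)=\lambda_n^*$. With $\theta$ from (10), put $d_j=\lfloor\|\theta_j\|^2/\lambda^2\rfloor\le2^j$. Since $|\theta_{jk}|\le\lambda$, we have $\lambda^pd_j\le\|\theta_j\|_p^p$.

For each $j$ in the window, choose a subspace $V_j$ of $U\cap\operatorname{span}\{\psi_{jk}:k<d_j\}$ with

$$d_j-o(2^J)\le\dim V_j\le(d_j-C_{2m+1})_+ .$$

Let $x$ be $\lambda$ times the vector given by lemma 5. Its level $x_j$ has at most $d_j$ non-zero wavelet coefficients, and $\|x_j\|^2\le\lambda^2d_j$. By Hölder's inequality,

$$\|x_j\|_p\le\lambda d_j^{1/p}\le\|\theta_j\|_p,$$

so $x\in b(R)$. Also $\|x\|^2\ge\|\theta\|^2-o(2^J\tau_J^2)$. Part 1 follows from (10) and (12) on letting $\epsilon\to0$.

*4. The lower bound for $p>2$.* Let $V$ be the intersection of $U$ with level $J$. Consider the set of $x\in V$ with $|\langle x,\chi_i\rangle|\le1$ for all $i$ and $|x_{Jk}|\le1$ for all $k$. It is a polytope, because it is bounded and the projections of the $\chi_i$ on $V$ tend to zero. At a vertex at least $\dim V$ constraints are active, so Parseval's identity in the two bases gives

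$$2\|x\|^2\ge\dim V=(1-o(1))2^J.$$

Multiply this vertex by $\min(\lambda,R\tau_J)$ and apply (12). This gives $\rho_n(\Pi)\ge c2^J\tau_J^2\ge c(\log\log n/n)^r$, with constants that do not depend on $\Pi$.

*5. The upper bound for $p>2$.* Rotate each wavelet level by a normalized Hadamard matrix. In the new basis use the prior (4), with normal $H$ and $\pi_j=\{(j+3)\log^2(j+3)\}^{-\gamma}$, where $\gamma$ is now as in the statement.

Almost surely, the number $N_j$ of non-zero coefficients at level $j$ is eventually at most $2^{j+1}\pi_j$. Given their positions, each wavelet coefficient $w_{jk}$ is $N(0,2^{-j}N_j\tau_j^2)$. For large $j$, the conditional $q$th moment of $2^{-j/p}\|w_j\|_p/\tau_j$ is then at most $C\pi_j^{q/2}$ if $p<\infty$. If $p=\infty$ it is at most $C(j\pi_j)^{q/2}$, by the usual bound for Gaussian maxima. Both sequences are summable, so $\Pi\in\mathcal P$.

The ball $b(R)$ is contained in the corresponding ball for $p=2$, which is invariant under the rotations and has the same $\Omega$. The bound now follows from (9). ∎

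**Proof of theorem 4, part 1**

If $\liminf\ell_n<\infty$, the claim follows from the minimax lower bound $cn^{-r}$. So assume that $\ell_n\to\infty$. Then $D_j\le(\log j)^{s/s'}$ for large $j$. The risk of a draw is at least that of the posterior mean, so we consider the mean. Suppose, for a contradiction, that $\rho_n(\Pi)=o((\ell_n/n)^r)$.

*1. Small risk implies small divergence.* Fix $\theta\in b(R)$. Realize the data at all noise levels as $\theta+B_t/t$, where $B$ is a cylindrical Brownian motion, and let $\hat f_t$ be the posterior mean at $n=t$. The density of the Bayesian marginal law of the data with respect to their true law is

$$Z_t=\int\exp\{\langle f-\theta,B_t\rangle-t\|f-\theta\|^2/2\}\,d\Pi(f).$$

Thus $\mathcal K_t(\theta)=-E\log Z_t$ is the Kullback–Leibler divergence of the true law from the marginal law.

By Doob's $L\log L$ inequality, the supremum of the integrand over $t\le n$ has mean at most $C(1+n\|f-\theta\|^2)$. This is $\Pi$-integrable, so the stochastic Fubini theorem gives $dZ_t=Z_t\langle\hat f_t-\theta,dB_t\rangle$. For a fixed large $n_0$, Itô's formula yields

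$$\mathcal K_n(\theta)=\mathcal K_{n_0}(\theta)+\frac12\int_{n_0}^nE\|\hat f_t-\theta\|^2dt,$$

which is the mismatched estimation identity (cf. Verdú, 2010). By Jensen's inequality, $\mathcal K_{n_0}(\theta)\le\frac{n_0}2\int\|f-\theta\|^2d\Pi\le C$. We have $\ell_t\asymp\ell_n$ for $\sqrt n\le t\le n$, and the range $t\le\sqrt n$ is negligible. Hence

$$\sup_{\theta\in b(R)}\mathcal K_n(\theta)=o(n^{1-r}\ell_n^r).\tag{13}$$

*2. A signal with large divergence.* Let $S_j$ count the $k$ with $|w_{jk}|>R\tau_j/4$ under the prior. Splitting it into groups gives $\operatorname{var}S_j\le D_jES_j$. By lemma 3, $ES_j\le2^jj^{-p/q}$ for infinitely many $j$. Take a large such $j$ and put $D=D_j$. Choose a set $I$ of $N$ coefficients at this level, and a number $D'$, as follows.

- For $p\ge2$, take the whole level and put $D'=D$.
- For $p<2$, take $N=\lceil2^j/D\rceil$ coefficients from the largest group and put $D'=1$.

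Let $\theta$ equal $a=R\tau_j(2^j/N)^{1/p}$ on $I$ and zero elsewhere, so that $\theta\in b(R)$. Define $n$ by $na^2=(\log j)/D'$, a quantity that tends to infinity. Then $\log n\asymp j$ and $\ell_n\asymp D^{-s'/s}\log j$. Using $s'=s$ for $p\ge2$, and $2s'+2/p=2s+1$ for $p<2$, we find in both cases that

$$n^{1-r}\ell_n^r\asymp 2^jD^{-1}\log j .\tag{14}$$

Let $A$ be the event that $Y_{jk}>a/2$ for at least half of the $k\in I$. Under $\theta$ it has probability at least $1/2$. Under the marginal law it requires either $N/4$ of these coefficients, or $N/4$ of the noise terms, to exceed $a/4$.

Let $S$ be a sum of indicators that splits into $D'$ groups of independent terms. As in Janson (2004), Hölder's inequality gives $Ee^{tS/D'}\le\exp\{(e^t-1)ES/D'\}$ for $t\ge0$, and hence $P(S\ge x)\le(eES/x)^{x/D'}$. Since $a\ge R\tau_j$ and $2^j\le ND$, the marginal probability of $A$ is at most

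$$\big(4eDj^{-p/q}\big)^{N/(4D')}+\big(4e^{1-na^2/32}\big)^{N/4}\le\exp(-c\,2^jD^{-1}\log j).$$

Applying the data processing inequality to the indicator of $A$ gives

$$\mathcal K_n(\theta)\ge\frac c2\,2^jD^{-1}\log j-\log2 .$$

This contradicts (13) and (14). ∎
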